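\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ud}{\,\mathrm{d}}

\title{\textbf{Extrapolation of Nonparametric Interaction Models\\ under Marginal Overlap\\ using Restricted $\chi^2$-Divergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a nonlinear model that is accurate on a source distribution stays accurate on a target distribution that overlaps the source only in its low-order marginals. Dong and Ma answered this question for additive models and left richer classes open. We settle it for interaction models of every order, that is, for sums of arbitrary functions of $k$ out of $D$ features. Suppose that the source is Gaussian, that its correlation matrix has smallest eigenvalue $\lambda$, and that the $k$-wise marginal density ratios are at most $B$. We prove that the target mean squared error is at most $B(12D/(k\lambda))^k$ times the source error. The components need no smoothness, and the two distributions may be mutually singular. For fixed $B\ge2$ and $D\ge2k$, the factor is optimal up to the absolute constant in the base, and no learning algorithm can avoid it. The proof bounds a restricted $\chi^2$-divergence, a quantity from off-policy evaluation, by a weighted sum of marginal divergences. We also obtain the optimal order $D^k$ for Markov random fields of bounded interaction strength and for trajectories of Markov decision processes. In the latter setting, the case $k=1$ reduces the horizon factor in the change of trajectory measure lemma from $H^3$ to $H+1$.
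\end{abstract}

\section{Introduction}

Predictive models are often queried on combinations of features that never occur in their training data. For example, a clinical data set may record every pair of treatments over a wide range of doses, yet contain none of the full regimens that we want to assess. The usual way to transfer an error bound from a source distribution $P$ to a target distribution $Q$ is to multiply it by the joint density ratio. With $D$ features, this ratio is typically exponential in $D$, and it can be infinite.

\citet{dong2023} proposed to assume overlap only between marginals. They studied additive models $\sum_i f_i(x_i)$ with arbitrary components. When the source features are pairwise Gaussian with correlation matrix $\Sigma\succeq\lambda I$ and the target has the same one-dimensional marginals, they showed that the mean squared error grows by a factor of at most $D/\lambda$. They left open the extension to richer model classes.

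The natural next class allows interactions,
\begin{equation}\label{eq:model}
f(x)=\sum_{|S|\le k}f_S(x_S),
\end{equation}
where each $f_S$ is an arbitrary function of the features indexed by $S$. This class contains additive models with pairwise terms \citep{lou2013}, ensembles of decision trees of depth $k$, and convolutional networks with receptive field $k$. The additive argument does not extend to it. That argument expands each component in Hermite polynomials. In degree $m$, the Gram matrix is the entrywise $m$-th power of $\Sigma$, whose eigenvalues are at least $\lambda$ for every $m$. With interactions, the components share features, and the Gram matrix of the corresponding multivariate basis can have eigenvalues that are exponentially small in $m$. A nonparametric bound must hold uniformly over all degrees.

We take a different route, based on an idea from off-policy evaluation. In their analysis of deep fitted Q-evaluation, \citet{ji2022} use the fact that only the \emph{mean} of a regression residual has to be transferred to the target. They therefore measure distribution shift by a $\chi^2$-divergence restricted to the class of possible residuals. This divergence is an input to their bound, and their paper does not consider interaction models or marginal overlap. It is useful here because a mean is linear. The target mean of \eqref{eq:model} depends only on the $k$-wise marginals of $Q$, so we may replace $Q$ by any \emph{signed} measure with those marginals. We construct one that has a small density with respect to $P$. Applying the same construction to the signed measure $f\,\mathrm{d}Q$ then controls the mean squared error.

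\medskip
\noindent{\bf Main results.} Let $\cF_k$ be the class \eqref{eq:model}, and let $P_S,Q_S$ denote marginals. We prove the following.

\noindent{\bf (I)} If $P$ is Gaussian with correlation matrix $\Sigma\succeq\lambda I$, then
\[
\chi^2_{\cF_k}(Q,P):=\sup_{f\in\cF_k}\frac{(\EE_Qf)^2}{\EE_Pf^2}-1\ \le\sum_{1\le|S|\le k}\Big(1+\frac{\pi}{\lambda}\Big)^{|S|}\chi^2(Q_S,P_S).
\]
The weights depend neither on $D$ nor on the largest eigenvalue of $\Sigma$.

\noindent{\bf (II)} If also $\mathrm{d}Q_S/\mathrm{d}P_S\le B$ for $|S|\le k$, then every $f\in\cF_k$ satisfies
\[
\EE_Qf^2\le B\Big(\frac{12D}{k\lambda}\Big)^k\,\EE_Pf^2 .
\]
A lower bound of $(D/(196k\lambda))^k$ holds for $B=2$ and $D\ge 2k$.

\noindent{\bf (III)} Bounds of the optimal order $D^k$ also hold for Markov random fields of bounded interaction strength and for trajectories of a Markov behavior policy. Neither case needs a mixing assumption.

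Table~\ref{tab:compare} compares these results with earlier work. To our knowledge, (II) is the first bound polynomial in $D$ for nonparametric interactions of correlated Gaussian features, already for $k=2$.

\begin{table}[htb]
\caption{Bounds on $\EE_Qf^2/\EE_Pf^2$. Here $B$ bounds the marginal density ratios and $\beta$ is the interaction strength of a Markov random field. For trajectories, $D$ is the horizon.}\label{tab:compare}
\begin{center}\small
\begin{tabular}{c|c|c|c}
\hline
Work & Order & Source distribution & Error ratio\\
\hline
\citet{dong2023} & $1$ & Pairwise Gaussian & $D/\lambda$ for $B=1$\\
\citet{jia2025} & $1$ & Trajectories & $O(BD^3)$\\
\citet{zhan2025} & $k$ & Product (target also product) & $D^{O(k)}$ for fixed $B$\\
\hline
This work & $k$ & $2k$-wise Gaussian & $B(12D/(k\lambda))^k$\\
This work & $k$ & Markov random field & $B(11e^{2\beta}kD)^k$\\
This work & $k$ & Trajectories & $B\sum_{j\le k}\binom Dj$\\
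\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Additional Related Work}
The restricted $\chi^2$-divergence appears for linear classes in \citet{duan2020}. The additive Gaussian inequality is also contained in the work of \citet{guo2022} on nonlinear correlation matrices. For independent features, interaction models are handled by the decomposition of \citet{hoeffding1948}. Its extensions to dependent features \citep{stone1994,chastaing2012} rely on uniform bounds on the joint density relative to a product measure. Such bounds fail for correlated Gaussians and typically deteriorate exponentially with $D$. \citet{kalavasis2024} prove transfer inequalities for polynomials of bounded degree. Extrapolation under other structural assumptions is studied by \citet{simchowitz2023}, \citet{shen2023} and \citet{sola2026}.

Several ingredients of our proofs come from elsewhere. For polynomial classes, the restricted divergence is the quantity studied by the low-degree method. Bounding it through independent noise hidden inside $P$ goes back to \citet{schramm2022}, and \citet{sohn2025} develop the approach with orthogonal expansions. Our recursion for Markov random fields is an analog of those in \citet{schramm2022} and \citet{rush2023}, combined with the coupling of \citet{edwards1988}. Lemma~\ref{lem:coefficient} was suggested by the interpolation formulas of \citet{berndtsson1983}; we prove it directly.

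\paragraph{Notation}
Let $[D]=\{1,\dots,D\}$. For $S\subseteq[D]$, we write $x_S$ for a subvector and $\Sigma_S$ for a principal submatrix. We set $t^S=\prod_{i\in S}t_i$ and $\partial_S=\prod_{i\in S}\partial/\partial x_i$. We identify $\CC^S$ with the vectors in $\CC^D$ that vanish outside $S$, and $s^*$ is the conjugate transpose of $s$. Unless marked otherwise, expectations are taken under $X\sim P$, and $\|\cdot\|$ is the $L^2(P)$ norm. The Pearson divergence is $\chi^2(Q,P)=\|\mathrm{d}Q/\mathrm{d}P-1\|^2$. The letter $\pi$ always denotes the circle constant, and $0/0=0$.

\section{Preliminaries}

\subsection{Interaction Models}

Let $P$ and $Q$ be distributions on a product of $D$ standard Borel spaces. Let $\cS$ be a nonempty family of subsets of $[D]$ that is closed under taking subsets. In particular, $\emptyset\in\cS$. The associated \emph{interaction class} is
\[
\cF_\cS=\Big\{x\mapsto\sum_{S\in\cS}f_S(x_S)\ \Big|\ f_S\text{ real and measurable},\ \EE_Pf_S^2<\infty\Big\}.
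\]
For $1\le k\le D$, we write $\cS_k=\{S:|S|\le k\}$ and $\cF_k=\cF_{\cS_k}$. Members of $\cF_\cS$ are defined pointwise, because $Q$ may be singular with respect to $P$.

\subsection{Restricted $\chi^2$-Divergence and Error Ratio}

\begin{definition}
For a class $\cF$, the restricted $\chi^2$-divergence \citep{ji2022} and the error ratio \citep{dong2023} are
\[
\chi^2_\cF(Q,P)=\sup_{f\in\cF}\frac{(\EE_Qf)^2}{\EE_Pf^2}-1,\qquad
\tau_\cF(Q,P)=\sup_{f\in\cF}\frac{\EE_Qf^2}{\EE_Pf^2}.
\]
\end{definition}

Jensen's inequality gives $1+\chi^2_\cF\le\tau_\cF$. Since $\cF_\cS$ is a linear space, any estimate $\widehat f\in\cF_\cS$ of a regression function $f^\star\in\cF_\cS$ satisfies
\begin{equation}\label{eq:transfer}
\EE_Q(\widehat f-f^\star)^2\le\tau_{\cF_\cS}(Q,P)\,\EE_P(\widehat f-f^\star)^2
\end{equation}
whenever the error ratio is finite.

\subsection{Bargmann Transform}\label{sec:bargmann}

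Let $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and let $e_t(x)=\exp(t^\top x-t^\top\Sigma t/2)$ for $t\in\CC^D$. For a real polynomial $h$ in the variables $x_S$, the Gaussian shift formula gives
\begin{equation}\label{eq:shift}
\EE[h(X_S)e_t(X)]=\EE\,h\big(X_S+(\Sigma t)_S\big),\qquad t\in\CC^D.
\end{equation}
The \emph{Bargmann transform} $\cB_Sh$ is the restriction of \eqref{eq:shift} to $t\in\CC^S$. It is a polynomial with real coefficients. Let $\gamma_S$ be the probability measure on $\CC^S$ with density proportional to $\exp(-s^*\Sigma s)$. We use three standard facts \citep{bargmann1961}.
\begin{itemize}
\item[(B1)] $\EE[h_1h_2]=\int\cB_Sh_1\,\overline{\cB_Sh_2}\ud\gamma_S$.
\item[(B2)] For $T\subseteq S$, the restriction of $\cB_Sh$ to $\CC^T$ equals $\cB_T(\EE[h\mid X_T])$.
\item[(B3)] For $i\in S$, the adjoint of $\partial_i$ in $L^2(P_S)$ is $\delta_i=(\Sigma_S^{-1}x_S)_i-\partial_i$, and $\cB_S(\delta_ih)(t)=t_i\,\cB_Sh(t)$.
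\end{itemize}
For $\Sigma=I$, (B1) holds because the transform maps Hermite polynomials to monomials. The general case follows from the substitutions $x_S\mapsto\Sigma_S^{-1/2}x_S$ and $t\mapsto\Sigma_S^{1/2}t$. Fact (B2) holds because $e_t$ depends only on $x_T$ when $t\in\CC^T$. Fact (B3) follows from integration by parts and $\partial_ie_t=t_ie_t$.

\section{Reweighting by Gluing Marginals}

Importance weighting reproduces the whole target distribution. For an interaction class, it is enough to reproduce the marginals indexed by $\cS$, and the weight may take negative values. This leads to the following property of the source.

\begin{definition}[Gluing]
A family $u_S\in L^2(P_S)$, $S\in\cS$, is \emph{consistent} if $\EE[u_S\mid X_T]=u_T$ whenever $T\subseteq S\in\cS$. We say that $P$ \emph{glues on $\cS$ with weights} $w_S>0$ if every consistent family admits $u\in L^2(P)$ such that
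\[
\EE[u\mid X_S]=u_S\quad\text{for all }S\in\cS,\qquad\|u\|^2\le\sum_{S\in\cS}w_S\|u_S\|^2 .
\]
\end{definition}

The next lemma turns gluing into bounds on both measures of distribution shift.

\begin{lemma}\label{lem:transfer}
Suppose that $P$ glues on $\cS$ with weights $w_S$, and that $r_S=\mathrm{d}Q_S/\mathrm{d}P_S$ exists and lies in $L^2(P_S)$ for every $S\in\cS$. Then
\begin{equation}\label{eq:chi}
\chi^2_{\cF_\cS}(Q,P)\le\sum_{S\in\cS}w_S\,\chi^2(Q_S,P_S).
\end{equation}
If moreover $r_S\le B$ for every $S\in\cS$, then
\begin{equation}\label{eq:tau}
\tau_{\cF_\cS}(Q,P)\le B\sum_{S\in\cS}w_S .
\end{equation}
\end{lemma}

\begin{proof}
Fix $f=\sum_Sf_S\in\cF_\cS$. The marginal densities of any finite signed measure form a consistent family, provided that they lie in $L^2$.

First take the signed measure $Q-P$, for which $u_S=r_S-1$, and glue these functions to $u$. Then
\[
\EE_Qf=\sum_S\EE_P[(1+u_S)f_S]=\EE_P[(1+u)f].
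\]
Since $\EE_Pu=u_\emptyset=0$, we have $\|1+u\|^2=1+\|u\|^2$. The Cauchy--Schwarz inequality gives \eqref{eq:chi}.

Now assume $r_S\le B$, so that every $f_S$ lies in $L^2(Q)$. Take the signed measure $f\,\mathrm{d}Q$. Its marginal densities are $u_S=r_S\,\EE_Q[f\mid X_S]$, and
\[
\|u_S\|^2=\EE_Q\big[r_S\,(\EE_Q[f\mid X_S])^2\big]\le B\,\EE_Qf^2 .
\]
Gluing them to $u$, we obtain
\[
\EE_Qf^2=\sum_S\EE_Q[ff_S]=\sum_S\EE_P[u_Sf_S]=\EE_P[uf]\le\Big(B\sum_Sw_S\cdot\EE_Qf^2\Big)^{1/2}\|f\| .
\]
Rearranging gives \eqref{eq:tau}.
\end{proof}

\section{Main Results}

We begin with one assumption on the source and one on the target.

\begin{assumption}[Gaussian source]\label{as:gauss}
There is a matrix $\Sigma\succeq\lambda I$ with unit diagonal and $\lambda>0$ such that $P_{S\cup T}=N(0,\Sigma_{S\cup T})$ for all $S,T\in\cS$.
\end{assumption}

For $\cS=\cS_1$, this is the pairwise Gaussian assumption of \citet{dong2023}. For $\cS=\cS_k$, it constrains only the $2k$-wise marginals. All our quantities are unchanged when an invertible measurable map is applied to each feature, so the results also cover Gaussian copulas with continuous marginals.

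\begin{assumption}[Marginal overlap]\label{as:overlap}
For every $S\in\cS$, the density $\mathrm{d}Q_S/\mathrm{d}P_S$ exists and is at most $B$.
\end{assumption}

The target is otherwise arbitrary. Our main theorem is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:gauss} holds. If $\chi^2(Q_S,P_S)$ is finite for every $S\in\cS$, then
\[
\chi^2_{\cF_\cS}(Q,P)\le\sum_{S\in\cS}\Big(1+\frac\pi\lambda\Big)^{|S|}\chi^2(Q_S,P_S).
\]
If Assumption~\ref{as:overlap} also holds, then
\[
\tau_{\cF_\cS}(Q,P)\le B\sum_{S\in\cS}\Big(1+\frac\pi\lambda\Big)^{|S|}.
\]
For $\cS=\cS_k$, the last bound is at most $B\,(12D/(k\lambda))^k$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. We discuss three aspects of the result.

\medskip
\noindent\textbf{(I) Marginal overlap is necessary and sufficient.} The class $\cF_\cS$ contains all of $L^2(P_S)$ for each $S\in\cS$. Hence its error ratio is at least the largest marginal density ratio. Under Assumption~\ref{as:gauss}, the error ratio is therefore finite if and only if Assumption~\ref{as:overlap} holds for some $B$.

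The joint distributions can be much further apart. Let $P=N(0,I)$, and let $\Phi$ be the normal distribution function. Define $Q$ by drawing $D-1$ independent standard normal features and choosing the last so that $\sum_i\Phi(X_i)$ is an integer. Then $Q$ and $P$ are mutually singular, while $B=1$ for every $k<D$.

\medskip
\noindent\textbf{(II) Dimension-free gluing.} Theorem~\ref{thm:main} rests on the following property of Gaussian measures, which is our main technical contribution.

\begin{theorem}\label{thm:glue}
Let $\Sigma\succeq\lambda I$ have unit diagonal, with $\lambda>0$. Then $N(0,\Sigma)$ glues on every $\cS$ with weights $w_S=(1+\pi/\lambda)^{|S|}$.
\end{theorem}

Section~\ref{sec:overview} outlines the argument, and Appendix~\ref{app:glue} gives it in full. By duality, we obtain a stable substitute for the Hoeffding decomposition under correlation.

\begin{corollary}\label{cor:anova}
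Let $P=N(0,\Sigma)$ be as in Theorem~\ref{thm:glue}. Every $f$ in the $L^2(P)$-closure of $\cF_\cS$ can be written as $f=\sum_{S\in\cS}f_S(X_S)$ with
\[
\sum_{S\in\cS}(1+\pi/\lambda)^{-|S|}\|f_S\|^2\le\|f\|^2 .
\]
\end{corollary}

\noindent\textbf{(III) Optimality.} The dependence on $D$, $k$ and $\lambda$ is sharp jointly, and the loss is incurred by every algorithm. Appendix~\ref{app:lower} proves the following.

\begin{theorem}\label{thm:lower}
Let $\cS=\cS_k$, $D\ge2k$ and $0<\lambda\le1$. Put $L=(D/(196k\lambda))^k$.
\begin{itemize}
\item[(a)] There are $P$ and $Q$ satisfying Assumptions~\ref{as:gauss} and~\ref{as:overlap} with $B=2$ such that
\[
\tau_{\cF_k}(Q,P)\ge1+\chi^2_{\cF_k}(Q,P)\ge L .
\]
\item[(b)] For this pair and every $n$, there is $f\in\cF_k$ with $\EE_Pf^2=1/(4n)$ and the following property. Suppose that we observe $n$ independent copies of $(X,f^\star(X)+\xi)$, where $X\sim P$ and $\xi\sim N(0,1)$ are independent. Then every estimator $\widehat v$ satisfies
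\[
\max_{f^\star\in\{f,-f\}}\EE(\widehat v-\EE_Qf^\star)^2\ge\frac{L}{8n}.
\]
The same bound holds for estimating $f^\star$ in squared $L^2(Q)$ loss.
\item[(c)] Let $P$ be $N(0,I)$, or let its features be independent and uniform on a set of size $2^{\binom{D-1}{k-1}}$. There is $Q$ with $Q_S=P_S$ for all $|S|\le k$ and $\tau_{\cF_k}(Q,P)\ge\binom Dk$.
\end{itemize}
\end{theorem}

\paragraph{\textit{Sample Complexity Comparison}.}
Suppose that $f^\star\in\cF_k$ and that a learner with outputs in $\cF_k$ has source risk at most $C/n$. By \eqref{eq:transfer}, it reaches target risk $\epsilon$ with
\[
n=\frac{CB}{\epsilon}\Big(\frac{12D}{k\lambda}\Big)^k
\]
samples. Slower nonparametric rates transfer in the same way. A change of measure through the joint density ratio can require exponentially many samples in $D$, or give no guarantee. In Theorem~\ref{thm:lower}(b), source risk $1/(4n)$ is attained by the zero estimator, while every estimator has target risk at least $L/(8n)$.

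\subsection{Non-Gaussian Sources}

We next treat two other forms of dependence. The first allows features with values in arbitrary standard Borel spaces.

\begin{theorem}[Markov random fields]\label{thm:gibbs}
Let $\mu=\mu_1\otimes\dots\otimes\mu_D$ be a product of probability measures. Suppose that $\mathrm{d}P/\mathrm{d}\mu$ is proportional to $\exp(\sum_e\psi_e(x_e))$, where $e$ ranges over nonempty subsets of $[D]$, $\psi_e\ge0$, and
\[
\max_{i}\sum_{e\ni i}\sup\psi_e\le\beta .
\]
Then $P$ glues on every $\cS$ with weights $w_S=((|S|+1)e^\beta)^{2|S|}$. In particular, Assumption~\ref{as:overlap} for $\cS_k$ implies $\tau_{\cF_k}(Q,P)\le B(11e^{2\beta}kD)^k$.
\end{theorem}

Bounded potentials can always be shifted to be nonnegative. An Ising model with couplings $J_{ij}$ and arbitrary external fields has $\beta=2\max_i\sum_j|J_{ij}|$. We do not require $\beta$ to be small, so low-temperature models are included.

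For the second setting, consider a Markov decision process with finite state and action spaces and horizon $H$. The features of a trajectory are its transitions $X_h=(s_h,a_h,s_{h+1})$, so $D=H$.

\begin{theorem}[Trajectories]\label{thm:markov}
Let $P$ be the law of the trajectory under a Markov behavior policy. Let $Q$ be any law on trajectories that satisfies Assumption~\ref{as:overlap} for $\cS_k$. Then
\[
\chi^2_{\cF_k}(Q,P)\le\sum_{|S|\le k}\chi^2(Q_S,P_S),\qquad\tau_{\cF_k}(Q,P)\le B\sum_{j\le k}\binom Hj .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:gibbs} and~\ref{app:markov}. Both settings include independent features, by taking $\beta=0$ or a single state. Theorem~\ref{thm:lower}(c) therefore shows that the order $D^k$ is optimal in both.

\subsection{Proof Overview of Theorem~\ref{thm:glue}}\label{sec:overview}

By approximation, it suffices to glue polynomials with a bound that does not depend on their degree.

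\subsection*{Step 1: Turn gluing into polynomial interpolation}
The Bargmann transform turns conditional expectation into restriction to a coordinate subspace. A consistent family becomes a family of polynomials $U_S$ on $\CC^S$ that agree on intersections. We expand them as $U_S(t)=\sum_{T\subseteq S}t^T\Lambda_T((\Sigma t)_T)$.

\subsection*{Step 2: Extract each coefficient by one integral}
This expansion is defined by a recursion. Estimating the recursion term by term would lose a power of $\lambda$ at every level. Instead, we divide $U_S$ by $t^S$ and integrate over complex $t$. A rotation symmetry removes all terms with $T\ne S$ exactly.

\subsection*{Step 3: Bound the division uniformly in the degree}
The function $1/|t_i|$ is locally integrable in the complex plane. A weighted inequality for entire functions shows that dividing by a coordinate costs a factor of at most $\sqrt\pi$. This step uses only $\Sigma_{ii}=1$.

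\subsection*{Step 4: Make the terms orthogonal}
We write $X=W+\sqrt\lambda Z$, where $Z$ is an independent standard Gaussian vector. Each term of the expansion lifts to a function of $(W,Z_S)$ that has mean zero in every $Z_i$ with $i\in S$. The lifts are orthogonal, so their sum incurs no factor of $D$.

\section{Examples}

\paragraph{Convolutional networks.} Consider a one-dimensional ReLU convolutional network with receptive field $k$ and a linear output layer. Whatever its number of channels and its weights, it belongs to $\cF_\cS$, where $\cS$ consists of the subsets of windows of length $k$. There are at most $D$ windows, and the weights $w_S$ within one window sum to at most $(2+\pi/\lambda)^k$. Theorem~\ref{thm:main} gives an error ratio of at most $BD(2+\pi/\lambda)^k$. Only the distributions of individual windows need to overlap.

\paragraph{Evaluating combinatorial actions.} Suppose that $P$ and $Q$ are known, and that we observe $n$ independent pairs $(X^{(j)},Y^{(j)})$ with $X\sim P$, $|Y|\le1$ and $\EE[Y\mid X]=f^\star(X)$ for some $f^\star\in\cF_\cS$. If the restricted divergence is finite, the functional $f\mapsto\EE_Qf$ has a representer $\omega\in L^2(P)$ with $\|\omega\|^2=1+\chi^2_{\cF_\cS}(Q,P)$. The estimator $n^{-1}\sum_j\omega(X^{(j)})Y^{(j)}$ is unbiased for $\EE_Qf^\star$ and has variance at most $\|\omega\|^2/n$. It is the analog of the pseudoinverse estimator for additive rewards \citep{swaminathan2017}. Our theorems bound its variance for interacting rewards and dependent logging policies.

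\paragraph{Outcome supervision.} Let $Q$ be generated by any target policy in the same Markov decision process as $P$, and let $C_{\rm sa}$ be the largest ratio of their state-action visitation probabilities. The transition kernels agree, so Assumption~\ref{as:overlap} holds for $\cS_1$ with $B=C_{\rm sa}$. Theorem~\ref{thm:markov} yields
\[
\EE_Q\Big(\sum_{h=1}^Hf_h(s_h,a_h)\Big)^2\le(H+1)\,C_{\rm sa}\,\EE_P\Big(\sum_{h=1}^Hf_h(s_h,a_h)\Big)^2 .
\]
The change of trajectory measure lemma of \citet{jia2025} has the factor $O(H^3C_{\rm sa})$. Taking $k>1$ covers rewards that couple several time steps.

\section{Conclusion}

We have determined the worst-case cost of extrapolating interaction models from a Gaussian source under marginal overlap. For fixed $B\ge2$ and $D\ge2k$, it is $(\Theta(D/(k\lambda)))^k$. The restricted $\chi^2$-divergence reduces the question to gluing signed marginals, and the same order in $D$ holds for Markov random fields and trajectories. Our guarantees concern squared loss and require the prediction error to lie in the interaction class. We do not know whether $1+\pi/\lambda$ can be replaced by $1/\lambda$. It also remains open whether Theorem~\ref{thm:glue} holds for vector-valued Gaussian features with weights independent of their dimensions.

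\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:anova}}\label{app:main}

Both statements follow from Theorem~\ref{thm:glue}, which is proved in Appendix~\ref{app:glue}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $f=\sum_Sf_S$, the quantity $\EE_Pf^2=\sum_{S,T}\EE_P[f_Sf_T]$ depends only on the marginals $P_{S\cup T}$. Replacing $P$ by $N(0,\Sigma)$ therefore changes no quantity in the theorem. The first two claims now follow from Theorem~\ref{thm:glue} and Lemma~\ref{lem:transfer}. Since $\Sigma$ has unit diagonal, we have $\lambda\le1$. Hence
\[
\sum_{j\le k}\binom Dj\Big(1+\frac\pi\lambda\Big)^j\le\Big(\frac{eD}{k}\Big)^k\Big(\frac{1+\pi}{\lambda}\Big)^k\le\Big(\frac{12D}{k\lambda}\Big)^k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anova}]
Let $\mathcal V$ be the closure of $\cF_\cS$ in $L^2(P)$. The operator $M=\sum_{S\in\cS}w_S\,\EE[\,\cdot\mid X_S]$ is bounded and self-adjoint on $\mathcal V$. Given $v\in\mathcal V$, glue the consistent family $\EE[v\mid X_S]$ to $u$. Then $u-v$ is orthogonal to $\mathcal V$, so
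\[
\|v\|^2\le\|u\|^2\le\langle v,Mv\rangle .
\]
Thus $M\succeq I$ on $\mathcal V$. Set $f_S=w_S\,\EE[M^{-1}f\mid X_S]$. These functions sum to $f$, and $\sum_S\|f_S\|^2/w_S=\langle f,M^{-1}f\rangle\le\|f\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:glue}}\label{app:glue}

Throughout this section, $P=N(0,\Sigma)$ with $\Sigma_{ii}=1$ and $\Sigma\succeq\lambda I$.

\subsection{Supporting Lemmas}

In this subsection, $(u_S)_{S\in\cS}$ is a consistent family of real polynomials, and $U_S=\cB_Su_S$.

\begin{lemma}[Expansion]\label{lem:expand}
There are polynomials $\Lambda_T$ on $\CC^T$ with real coefficients, $T\in\cS$, such that
\begin{equation}\label{eq:expand}
U_S(t)=\sum_{T\subseteq S}t^T\Lambda_T\big((\Sigma t)_T\big)\qquad\text{for all }S\in\cS\text{ and }t\in\CC^S .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $|S|$, starting with the constant $\Lambda_\emptyset=u_\emptyset$. Suppose that $\Lambda_T$ has been defined, and \eqref{eq:expand} verified, for every proper subset of $S$. Consider the polynomial
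\[
R(t)=U_S(t)-\sum_{T\subsetneq S}t^T\Lambda_T\big((\Sigma t)_T\big),\qquad t\in\CC^S .
\]
Fix $i\in S$ and set $t_i=0$. The terms with $i\in T$ vanish. By (B2) and consistency, $U_S(t)=U_{S\setminus\{i\}}(t)$. The induction hypothesis then gives $R(t)=0$.

Hence every monomial of $R$ contains every $t_i$ with $i\in S$, and $R(t)/t^S$ is a polynomial with real coefficients. On $\CC^S$, the map $t\mapsto(\Sigma t)_S$ is given by the invertible matrix $\Sigma_S$. We can therefore write the quotient as $\Lambda_S((\Sigma t)_S)$.
\end{proof}

The map that sends a polynomial $g$ to $y\mapsto\EE g(X_S+y)$ preserves the terms of highest degree, so it is a bijection on real polynomials. Let $g_S$ be the polynomial with $\EE g_S(X_S+y)=\Lambda_S(y)$. By \eqref{eq:shift},
\begin{equation}\label{eq:gS}
\EE[g_S(X_S)e_t(X)]=\Lambda_S\big((\Sigma t)_S\big),\qquad t\in\CC^D .
\end{equation}
The next three lemmas bound the mixed derivatives of $g_S$.

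\begin{lemma}[Weighted inequality]\label{lem:hardy}
For $V\subseteq S$ and every polynomial $F$ on $\CC^S$,
\[
\int\frac{|F(s)|^2}{|s^V|}\ud\gamma_S(s)\le\pi^{|V|/2}\int|F(s)|^2\ud\gamma_S(s).
\]
\end{lemma}

\begin{proof}
Let $\Psi(z)=\sum_{j\ge0}c_jz^j$ be entire, and let $\mathrm{d}z$ denote area measure on $\CC$. Integration in polar coordinates gives
\begin{equation}\label{eq:hardy1}
\int\frac{|\Psi(z)|^2}{|z|}e^{-|z|^2}\frac{\mathrm{d}z}{\pi}=\sum_j|c_j|^2\,\Gamma(j+\tfrac12)\le\sqrt\pi\sum_j|c_j|^2j!=\sqrt\pi\int|\Psi(z)|^2e^{-|z|^2}\frac{\mathrm{d}z}{\pi},
\end{equation}
because $\Gamma(j+\frac12)/j!$ is decreasing in $j$ and equals $\sqrt\pi$ at $j=0$.

Fix $i\in V$ and all coordinates other than $s_i$. Put $c=\sum_{j\ne i}\Sigma_{ij}s_j$. Since $\Sigma_{ii}=1$,
\[
|F(s)|^2e^{-s^*\Sigma s}=C\,\big|F(s)e^{-\bar cs_i}\big|^2e^{-|s_i|^2},
\]
where $C>0$ does not depend on $s_i$. The function $F(s)e^{-\bar cs_i}$ is entire in $s_i$, and the remaining factors $1/|s_j|$ do not depend on $s_i$. By \eqref{eq:hardy1} and Tonelli's theorem, we can remove the factor $1/|s_i|$ at the cost of a factor $\sqrt\pi$. Repeat this for each $i\in V$.
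\end{proof}

\begin{lemma}[Coefficient formula]\label{lem:coefficient}
For $S\in\cS$ and every polynomial $F$ on $\CC^S$,
\[
\int\frac{U_S(s)}{s^S}\,\overline{F(s)}\ud\gamma_S(s)=\int\cB_Sg_S(s)\,\overline{F(s)}\ud\gamma_S(s).
\]
\end{lemma}

\begin{proof}
All integrals below converge absolutely, by Lemma~\ref{lem:hardy} and the Cauchy--Schwarz inequality. Substitute \eqref{eq:expand} on the left. By \eqref{eq:gS}, the term $T=S$ equals the right-hand side. It remains to show that
\begin{equation}\label{eq:vanish}
\int\frac{\Lambda_T((\Sigma s)_T)}{s^V}\,\overline{F(s)}\ud\gamma_S(s)=0\qquad\text{for }T\subsetneq S,\quad V=S\setminus T .
\end{equation}
Use the coordinates $y=(\Sigma s)_T$ and $z=s_V$. They are complex linear coordinates on $\CC^S$ because $\Sigma_T$ is invertible. Completing the square gives
\[
s^*\Sigma s=y^*\Sigma_T^{-1}y+z^*\big(\Sigma_V-\Sigma_{V,T}\Sigma_T^{-1}\Sigma_{T,V}\big)z .
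\]
Hence $\gamma_S$ is invariant under $(y,z)\mapsto(y,\zeta z)$ for every $\zeta\in\CC$ with $|\zeta|=1$.

Write $F=\sum_{j\ge0}F_j(y,z)$, where $F_j$ is homogeneous of degree $j$ in $z$. The rotation multiplies $\Lambda_T(y)\overline{F_j(y,z)}/z^V$ by $\zeta^{-(j+|V|)}$ and leaves its integral unchanged. Since $j+|V|\ge1$, this integral is zero. Summing over $j$ proves \eqref{eq:vanish}.
\end{proof}

\begin{lemma}[Derivative bound]\label{lem:derivative}
For $A\subseteq S\in\cS$, we have $\|\partial_Ag_S\|^2\le\pi^{|S\setminus A|}\|u_S\|^2$.
\end{lemma}

\begin{proof}
Let $h=\partial_Ag_S$, $F=\cB_Sh$ and $V=S\setminus A$. By (B3), (B1) and Lemma~\ref{lem:coefficient},
\[
\|h\|^2=\EE\Big[g_S\cdot\Big(\prod_{i\in A}\delta_i\Big)h\Big]=\int\cB_Sg_S\;\overline{s^AF}\ud\gamma_S=\int\frac{U_S}{s^S}\,\overline{s^AF}\ud\gamma_S\le\int\frac{|U_S|\,|F|}{|s^V|}\ud\gamma_S .
\]
Apply the Cauchy--Schwarz inequality with weight $1/|s^V|$, then Lemma~\ref{lem:hardy} to both factors, and then (B1). This bounds the last integral by $\pi^{|V|/2}\|u_S\|\|h\|$, which proves the claim.
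\end{proof}

We now enlarge the probability space. Write $X=W+\sqrt\lambda Z$, where $W\sim N(0,\Sigma-\lambda I)$ and $Z\sim N(0,I)$ are independent. The operators $a_i=Z_i-\partial/\partial Z_i$ act on polynomials in $(W,Z)$ and commute with one another. Define
\[
Y_S=\lambda^{-|S|/2}\Big(\prod_{i\in S}a_i\Big)\,g_S\big(W_S+\sqrt\lambda Z_S\big).
\]

\begin{lemma}[Orthogonal lifts]\label{lem:lift}
For all distinct $S,T\in\cS$ and all $t\in\CC^D$,
\[
\EE[Y_Se_t(X)]=t^S\Lambda_S\big((\Sigma t)_S\big),\qquad\EE[Y_SY_T]=0,\qquad\EE Y_S^2=\sum_{A\subseteq S}\lambda^{-|S\setminus A|}\|\partial_Ag_S\|^2 .
\]
\end{lemma}

\begin{proof}
Gaussian integration by parts shows that $a_i$ is the adjoint of $\partial/\partial Z_i$. Since $\partial e_t(X)/\partial Z_i=\sqrt\lambda\,t_ie_t(X)$, we get $\EE[Y_Se_t]=t^S\EE[g_Se_t]$. The first identity follows from \eqref{eq:gS}.

For the second, assume without loss of generality that there is $i\in S\setminus T$. Then $Y_S=a_i\varphi$ for a polynomial $\varphi$, whereas $Y_T$ does not depend on $Z_i$. Thus $\EE[Y_SY_T]=\EE[\varphi\,\partial Y_T/\partial Z_i]=0$.

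For the third, the relation $\frac{\partial}{\partial Z_i}a_i=1+a_i\frac{\partial}{\partial Z_i}$ gives
\[
\EE(a_i\varphi)^2=\EE\varphi^2+\EE(\partial\varphi/\partial Z_i)^2 .
\]
The derivative $\partial/\partial Z_i$ commutes with $a_j$ for $j\ne i$, so we can apply this identity successively to each $i\in S$. Each derivative in $Z_i$ contributes a factor $\sqrt\lambda$. Therefore $\EE Y_S^2=\lambda^{-|S|}\sum_{A\subseteq S}\lambda^{|A|}\|\partial_Ag_S\|^2$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
Suppose first that the $u_S$ are polynomials, and set $u=\EE[\sum_{T\in\cS}Y_T\mid X]$. Let $S\in\cS$ and $t\in\CC^S$. We have $t^T=0$ unless $T\subseteq S$, so Lemmas~\ref{lem:lift} and~\ref{lem:expand} give
\[
\EE[ue_t]=\sum_{T\subseteq S}t^T\Lambda_T\big((\Sigma t)_T\big)=U_S(t)=\EE[u_Se_t].
\]
Taking $t$ purely imaginary and using uniqueness of the Fourier transform, we obtain $\EE[u\mid X_S]=u_S$. Jensen's inequality and Lemmas~\ref{lem:lift} and~\ref{lem:derivative} give
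\[
\|u\|^2\le\sum_{S\in\cS}\EE Y_S^2\le\sum_{S\in\cS}\sum_{A\subseteq S}\Big(\frac\pi\lambda\Big)^{|S\setminus A|}\|u_S\|^2=\sum_{S\in\cS}\Big(1+\frac\pi\lambda\Big)^{|S|}\|u_S\|^2 .
\]

Now let $(u_S)$ be any consistent family. Let $\Pi_m$ be the orthogonal projection in $L^2(P)$ onto polynomials of degree at most $m$. Because $P$ is Gaussian, the self-adjoint operator $\EE[\,\cdot\mid X_S]$ maps this space into itself, and therefore commutes with $\Pi_m$. It follows that $\Pi_mu_S$ is a polynomial in $x_S$ and that the family $(\Pi_mu_S)_{S\in\cS}$ is consistent.

Glue this family to $u^{(m)}$. Then $\|u^{(m)}\|^2\le\sum_Sw_S\|u_S\|^2$ for every $m$. A subsequence converges weakly to some $u$ that obeys the same bound. Conditional expectation is weakly continuous, and $\Pi_mu_S\to u_S$ because polynomials are dense in $L^2(P)$. Hence $\EE[u\mid X_S]=u_S$ for every $S\in\cS$.
\end{proof}

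\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of (a)]
Let $\rho=(1-\lambda)/(D-1)$, $\Sigma=(1+\rho)I-\rho\mathbf 1\mathbf 1^\top$ and $P=N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal. Its eigenvalue in the direction $\mathbf 1$ is $\lambda$, and its other eigenvalues are $1+\rho$.

For $1\le|S|\le k$, the smallest eigenvalue of $\Sigma_S$ is $1-(|S|-1)\rho\ge1/2$. Hadamard's inequality gives $\det\Sigma_S\le1$. The density of $P_S$ on $[0,1]^S$ is therefore at least $(e\sqrt{2\pi})^{-|S|}\ge7^{-k}$. Let $Q'$ be uniform on $[0,1]^D$, and put
\[
Q=(1-7^{-k})P+7^{-k}Q' .
\]
Then $\mathrm{d}Q_S/\mathrm{d}P_S\le2$ for $|S|\le k$.

The polynomial $f_0(x)=(\sum_ix_i)^k$ belongs to $\cF_k$. Under $P$, the sum $\sum_iX_i$ has law $N(0,\lambda D)$. Thus $\EE_Pf_0\ge0$ and
\[
\EE_Pf_0^2=(2k-1)!!\,(\lambda D)^k\le(k\lambda D)^k ,
\]
where we used the inequality of arithmetic and geometric means. Jensen's inequality gives $\EE_{Q'}f_0\ge(D/2)^k$, so $\EE_Qf_0\ge(D/14)^k$. Hence $(\EE_Qf_0)^2/\EE_Pf_0^2\ge L$.
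\end{proof}

\begin{proof}[Proof of (b)]
Rescale $f_0$ to a function $f$ with $\EE_Pf^2=1/(4n)$, and let $v=\EE_Qf$. Then $v^2\ge L/(4n)$. The Kullback--Leibler divergence between the laws of the data under $f$ and $-f$ is $2n\,\EE_Pf^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

We have $(\widehat v-v)^2+(\widehat v+v)^2\ge2v^2$ pointwise. Integrating against the minimum of the two laws shows that the two risks sum to at least $v^2$. One of them is therefore at least $L/(8n)$. For a function estimate $\widehat f$, take $\widehat v=\EE_Q\widehat f$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of (c)]
In either case, we can extract from each $X_i$ independent uniform signs $b_{i,S}$, one for each set $S\ni i$ of size $k$. The $N=\binom Dk$ products $\varepsilon_S=\prod_{i\in S}b_{i,S}$ are independent uniform signs under $P$. Let $Q$ be $P$ conditioned on the event that they are all equal.

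Fix a set $T$ of size $k$. Each $\varepsilon_S$ with $S\ne T$ contains its own sign from a feature outside $T$. These products therefore remain independent and uniform given $X_T$. The conditional probability of the event given $X_T$ is the constant $2^{-(N-1)}$, so $Q_T=P_T$. Finally, $f=\sum_S\varepsilon_S$ belongs to $\cF_k$ and satisfies $\EE_Pf^2=N$ and $\EE_Qf^2=N^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gibbs}}\label{app:gibbs}

We again build orthogonal lifts on a larger space. Here the independent noise comes from the event that all interactions involving a set of features are switched off.

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
\emph{The coupling.} Given $X$, draw independent variables $\eta_e\in\{0,1\}$ with $\PP(\eta_e=0\mid X)=\exp(-\psi_e(X_e))$. Let $E_T$ be the event that $\eta_e=0$ for every $e$ that meets $T$. Then $\PP(E_T)\ge e^{-\beta|T|}$. By Bayes' rule, the conditional law of $X$ given $E_T$ is $\mu_T\otimes P^T$. Here $P^T$ is the Markov random field on $[D]\setminus T$ that keeps only the potentials disjoint from $T$.

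For $V$ disjoint from $T$, let $p^T_V$ be the density of the $V$-marginal of $P^T$ with respect to $\mu_V$. Write $p_V=p^\emptyset_V$. Under $P^T$, the conditional density of $X_V$ given the other features has numerator at most $e^{\beta|V|}$ and normalizing constant at least $1$. Hence
\begin{equation}\label{eq:density}
p^T_V\le e^{\beta|V|},\qquad\|p^T_V\|_{L^2(\mu)}\le e^{\beta|V|/2}.
\end{equation}

\emph{The expansion.} Given a consistent family $(u_S)$, define $m_S\in L^2(\mu_S)$ recursively by
\begin{equation}\label{eq:recursion}
u_S(x_S)\,p_S(x_S)=\sum_{T\subseteq S}m_T(x_T)\,p^T_{S\setminus T}(x_{S\setminus T}),\qquad S\in\cS .
\end{equation}
We claim that $\int m_S\ud\mu_i=0$ for every $i\in S$. Argue by induction on $|S|$, and integrate \eqref{eq:recursion} over $x_i$. By consistency, the left side becomes $u_{S\setminus\{i\}}p_{S\setminus\{i\}}$. The terms with $i\notin T$ sum to the same function, by \eqref{eq:recursion} for $S\setminus\{i\}$. The terms with $i\in T\subsetneq S$ vanish by the induction hypothesis. The remaining term is $\int m_S\ud\mu_i$, so it is zero.

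Put $b_S=e^{-\beta|S|/2}\|m_S\|_{L^2(\mu)}$. By \eqref{eq:density}, we have $\|u_Sp_S\|_{L^2(\mu)}\le e^{\beta|S|/2}\|u_S\|$. The two factors in each term of \eqref{eq:recursion} depend on disjoint variables, so
\[
b_S\le\|u_S\|+\sum_{T\subsetneq S}b_T .
\]
Unrolling this inequality produces one term $\|u_{T_0}\|\le\|u_S\|$ for each chain $T_0\subsetneq\dots\subsetneq T_r=S$ with $r\ge0$. A chain is determined by the index in $\{0,\dots,|S|\}$ at which each element first appears. Therefore $b_S\le(|S|+1)^{|S|}\|u_S\|$.

\emph{The lifts.} Set $Y_T=\mathbf 1_{E_T}\,m_T(X_T)/\PP(E_T)$ and $u=\EE[\sum_{T\in\cS}Y_T\mid X]$. For a bounded measurable function $\varphi$ of $x_S$,
\[
\EE[Y_T\varphi(X_S)]=\int m_T\,\varphi\ud(\mu_T\otimes P^T)=
\begin{cases}
\int\varphi\,m_T\,p^T_{S\setminus T}\ud\mu_S,&T\subseteq S,\\
0,&\text{otherwise}.
\end{cases}
\]
The second case follows by integrating over a coordinate in $T\setminus S$. Summing over $T$ and using \eqref{eq:recursion} gives $\EE[u\mid X_S]=u_S$.

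For $S\ne T$, we have $E_S\cap E_T=E_{S\cup T}$. Given this event, $X_{S\cup T}$ has law $\mu_{S\cup T}$. Integrating over a coordinate that belongs to exactly one of the two sets gives $\EE[Y_SY_T]=0$. Consequently,
\[
\|u\|^2\le\sum_{S\in\cS}\frac{\|m_S\|_{L^2(\mu)}^2}{\PP(E_S)}\le\sum_{S\in\cS}\big((|S|+1)e^\beta\big)^{2|S|}\|u_S\|^2 .
\]
For $\cS_k$, the weights sum to at most $(eD/k)^k((k+1)e^\beta)^{2k}\le(11e^{2\beta}kD)^k$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

Call a law on trajectories \emph{Markov} if its mass function has the form $\prod_h\phi_h(x_h)$ with $\phi_h\ge0$. Under such a law, $X_{<h}$ and $X_{\ge h}$ are independent given $s_h$. The conditional law of $X_{<h}$ given $X_h$ is again Markov. We iterate the Doob martingale decomposition using these two properties.

\begin{lemma}\label{lem:doob}
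Let $P$ be a Markov law, and let $f$ be a sum of functions of at most $k$ transitions each, where $k\ge0$. There are functions $g_S$ such that $f=\sum_{|S|\le k}g_S(X_S)$ holds $P$-almost surely, $g_\emptyset=\EE f$, and $\sum_S\|g_S\|^2=\|f\|^2$.
\end{lemma}

\begin{proof}
We use induction on $k$, simultaneously for all horizons. The claim is immediate for constant functions, which covers $k=0$ and horizon zero. Otherwise, put $\Delta_h=\EE[f\mid X_{\le h}]-\EE[f\mid X_{<h}]$. Then
\[
f=\EE f+\sum_h\Delta_h,\qquad\|f\|^2=(\EE f)^2+\sum_h\|\Delta_h\|^2 .
\]
A component $f_S$ with $S\subseteq[h-1]$ contributes nothing to $\Delta_h$. For any other component, $S\cap[h-1]$ has at most $k-1$ elements. By the Markov property, both of its conditional expectations depend only on $X_{S\cap[h-1]}$ and $X_h$, since $X_h$ contains $s_h$ and $s_{h+1}$.

Fix a value $x$ of $X_h$ that has positive probability. Given $X_h=x$, the function $\Delta_h$ has order at most $k-1$ in $X_{<h}$, whose law is Markov. The induction hypothesis gives components $g^{x}_T$ for $T\subseteq[h-1]$ with $|T|\le k-1$. Define $g_{T\cup\{h\}}(X_T,X_h)=g_T^{X_h}(X_T)$. These functions sum to $\Delta_h$. Averaging over $x$ shows that their squared norms sum to $\|\Delta_h\|^2$. Each nonempty set $S$ occurs exactly once, with $h=\max S$, which proves the lemma.
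\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
A trajectory has positive probability under $P$ as soon as each of its transitions does. Assumption~\ref{as:overlap} therefore implies $Q\ll P$, and the identity in Lemma~\ref{lem:doob} also holds $Q$-almost surely. With $r_S=\mathrm{d}Q_S/\mathrm{d}P_S$,
\[
\EE_Qf=g_\emptyset+\sum_{S\ne\emptyset}\EE_P[(r_S-1)g_S].
\]
The Cauchy--Schwarz inequality gives $(\EE_Qf)^2\le(1+\sum_S\chi^2(Q_S,P_S))\|f\|^2$, which is the first claim. It also gives
\[
\EE_Qf^2\le|\cS_k|\sum_S\EE_Qg_S^2\le B\,|\cS_k|\,\|f\|^2 ,
\]
and $|\cS_k|=\sum_{j\le k}\binom Hj$.
\end{proof}

\end{document}
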